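# A Short Proof of the Sparse JL Tradeoff for Feature Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Johnson-Lindenstrauss (JL) transform is a random $m\times n$ matrix with $s$ nonzero entries per column, and feature hashing is the case $s=1$. Such a matrix preserves the norm of a vector more reliably when the vector has a small $\ell_\infty$-to-$\ell_2$ ratio. Jagadeesan (NeurIPS '19), extending work of Freksen, Kamma, and Larsen (NeurIPS '18), determined the largest admissible ratio for every $s$, up to constant factors.

We give a short, self-contained proof of both directions of this theorem. The guarantee comes from one count of words and a truncated exponential series. The matching impossibility result comes from exhibiting a bad event directly, so no matching moment estimates are needed. The proof also covers the block construction, for which Jagadeesan left tightness open.

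## 1 Introduction

Feature hashing [16] shortens a feature vector by adding each coordinate, with a random sign, to one of $m$ random buckets. Using $s$ buckets per coordinate costs more time but gives better accuracy. How much better is known, and our purpose is to give an elementary derivation of the answer.

### Random Projections

Given an error $\epsilon$ and a failure probability $\delta$, we ask that a random $m\times n$ matrix $A$ satisfy

$$\mathbb P\big[(1-\epsilon)\|x\|_2\le\|Ax\|_2\le(1+\epsilon)\|x\|_2\big]>1-\delta. \tag{1}$$

Write $p=\ln(1/\delta)$. Johnson and Lindenstrauss [6] achieve (1) for every $x$ with $m=O(\epsilon^{-2}p)$, which is optimal [5, 7]. Kane and Nelson [8] reach this dimension with only $s=O(\epsilon^{-1}p)$ nonzero entries per column. Cohen showed that a larger dimension can compensate for a smaller $s$.

**Theorem 1.1 ([1]).** *The uniform sparse JL distribution (see Section 1.1) satisfies (1) for every $x$ once $m\ge\epsilon^{-2}p\,e^{\Theta(\max(1,\,p/(\epsilon s)))}$.*

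### Connection to Feature Hashing

For smaller $m$, condition (1) can still hold for well-spread vectors. Let $v(m,\epsilon,\delta,s)$ be the supremum of those $v\in[0,1]$ for which (1) holds for all $n$ and all $x\in\mathbb R^n$ with $\|x\|_\infty\le v\|x\|_2$. We use the abbreviations

$$\lambda=\frac{p}{\epsilon s},\qquad K=\ln\frac{m\epsilon}{p},\qquad L=\ln\frac{m\epsilon^2}{p},\qquad f_1=\sqrt{\epsilon s}\,\frac Kp,\qquad f_2=\sqrt{\epsilon s}\,\sqrt{\frac Lp}.$$

Freksen, Kamma, and Larsen settled the case $s=1$ by counting labeled Eulerian multigraphs.

**Theorem 1.2 ([2]).** *If $s=1$ and $\Theta(\epsilon^{-2}p)\le m<2\epsilon^{-2}e^p$, then $v(m,\epsilon,\delta,1)=\Theta(\min(f_1,f_2))$. Here the error is measured on squared norms.*

### Existing Analyses for $s>1$

Jagadeesan [4] treated all $s$. Her proof estimates the moments of the error from above and below, using Latała's inequalities [10, 11] and further bounds developed for the purpose. It then compares the $q$th and $2q$th moments, case by case, in order to apply the Paley-Zygmund inequality.

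Skorski, Temperoni, and Theobald [15] obtained explicit moment upper bounds from decoupling, majorization, and a variant of Latała's inequality. The simplest earlier analysis that we know of is due to Skorski [13], and uses an entropy-like parameter of $x$. It rests on two comparison inequalities for chaoses, Latała's estimate for i.i.d. sums, and sharp bounds on binomial moments. Skorski [14] also gave an elementary analysis for unrestricted $x$, which is the setting of Theorem 1.1.

### Main Results

We prove the main theorem of [4] in the following form, without using any of the results above.

**Theorem 1.3.** *Let $0<\epsilon\le1/12$, $0<\delta\le e^{-3}$, $1\le s\le m$, and $C=2000$. For every homogeneous sparse JL distribution, and in particular for the uniform and block distributions, $v(m,\epsilon,\delta,s)$ equals*

$$\begin{cases}
1&\text{if } m\ge\min\big(2\epsilon^{-2}e^p,\ \epsilon^{-2}p\,e^{C\max(1,\lambda)}\big),\\[2pt]
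\Theta(f_2)&\text{else, if }\max\big(e^C\epsilon^{-2}p,\ s\,e^{C\max(1,\lambda)}\big)\le m\le10^{-6}\epsilon^{-2}e^p,\\[2pt]
\Theta(\min(f_1,f_2))&\text{else, if } e^C\epsilon^{-2}p\le m\le\min\big(10^{-6}\epsilon^{-2}e^p,\ s\,e^{\max(1,\lambda)/24}\big),\\[2pt]
0&\text{if } m\le\epsilon^{-2}p/32.
\end{cases}$$

*The lower bounds on $v(m,\epsilon,\delta,s)$ hold for every sparse JL distribution.*

The statement in [4] has the same four regimes, with unspecified constants. It assumes $s\le m/e$, ends the middle regimes at $\epsilon^{-2}e^{\Theta(p)}$, and gives the upper bounds for the uniform distribution only. Appendix A compares the two statements.

### 1.1 Preliminaries

Put $\theta=s/m$. As in [4], a **sparse JL distribution** has entries $A_{r,i}=\eta_{r,i}\sigma_{r,i}/\sqrt s$, where:

- The $\sigma_{r,i}$ are independent uniform signs, independent of $\eta$.
- Each $\eta_{r,i}\in\{0,1\}$ has mean $\theta$. The columns of $\eta$ are independent, and each contains exactly $s$ ones.
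- $\mathbb E\prod_{r\in T}\eta_{r,i}\le\theta^{|T|}$ for each column $i$ and each $T\subseteq[m]$.

Consequently, for every set $W$ of matrix positions,

$$\mathbb E\prod_{(r,i)\in W}\eta_{r,i}\le\theta^{|W|},\qquad\text{with equality if $W$ lies in one row.}\tag{2}$$

We call the distribution **homogeneous** if all columns have the same law, and this law does not depend on $n$. One example is the **uniform** distribution, where the support of a column is a uniform $s$-subset of $[m]$. Another, for $s\mid m$, is the **block** distribution, where the support contains one uniform row from each of $s$ equal blocks.

### 1.2 Proof Techniques

For a unit vector $x$, write

$$R(x)=\|Ax\|_2^2-1=\frac1s\sum_{r=1}^mZ_r(x),\qquad Z_r(x)=\sum_{i\ne i'}\eta_{r,i}\eta_{r,i'}\sigma_{r,i}\sigma_{r,i'}x_ix_{i'}.$$

Condition (1) holds if $\mathbb P[|R|>\epsilon]<\delta$. It fails if $\mathbb P[|R|\ge3\epsilon]\ge\delta$.

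To bound the tail from above, we compare the rows with independent rows, as in [4, 8]. The closest precedent for the next step is [14], which sorts the terms of $\mathbb EZ_r^k$ by their number of distinct indices and sums an exponential series. We keep track of $\|x\|_\infty$ in this count and cut the series off near degree $p$. One inequality then handles every term, and no moment has to be optimized.

To bound the tail from below, we look for $t$ rows that each receive at least $2j$ coordinates. Many collisions and a single heavy row are familiar obstructions: they appear in the tightness examples of [8] and in boundary cases of [2]. In general, the difficulty is that the rest of the matrix might cancel their contribution. We avoid it by using the standard fact that a function on $\{\pm1\}^2$ is somewhere at least as large, in absolute value, as each of its Fourier coefficients. To find the rows, we use the convexity count of Kővári, Sós, and Turán [9]. Related averaging over subsets of rows appears in the sparsity lower bounds of [3, 12].

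Section 2 states the three basic estimates, and Section 3 derives Theorem 1.3. All lemmas are proved in full in the Appendix. The only outside tools are textbook inequalities and, for the last regime, the central limit theorem.

## 2 Sketch of Bounding the Tails of $R(x)$

### 2.1 Bounding $\mathbb E Z_r(x)^k$

**Lemma 2.1.** *For any sparse JL distribution, any unit vector $x$ with $\|x\|_\infty\le v$, and any integer $k\ge2$,*

$$\mathbb EZ_r^k\le4^k\max_{2\le j\le k}\ (j\theta)^j\min(j^2v^2,\,j)^{k-j}.$$

Here $j$ counts the coordinates that meet in the row, and the minimum bounds the square of their $\ell_1$ norm. The term $j=2$ will produce $f_2$. The terms $j\ge3$ produce $f_1$ when we use the bound $j^2v^2$. When $\lambda$ is small compared with $K$, the bound $j$ controls them for every $v$, and $f_1$ disappears.

### 2.2 Obtaining bounds on $R(x)$

**Lemma 2.2.** *For any sparse JL distribution, any unit vector $x$, any $\tau>0$, and any integer $q\ge2$,*

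$$\mathbb E(\tau sR)^q\le q!\,\exp\Big(m\sum_{k=2}^q\frac{\tau^k\,\mathbb EZ_1^k}{k!}\Big).$$

**Lemma 2.3.** *Consider a homogeneous sparse JL distribution. Let $\epsilon\le1/12$, and let $t,j$ be positive integers with $3\epsilon s\le tj\le\epsilon^2m$. There is a unit vector $x$ such that*

$$\|x\|_\infty^2\le\frac{3\epsilon s}{tj^2}\qquad\text{and}\qquad\mathbb P\big[|R(x)|\ge3\epsilon\big]\ge\binom mt\Big(\frac{tj}{1000\,\epsilon m}\Big)^{2tj}.$$

Taking $j=1$ in Lemma 2.3 (many collisions) will produce $f_2$, and taking $t=1$ (one heavy row) will produce $f_1$. In the second case $j$ has order $p/K$, so the requirement $tj\ge3\epsilon s$ asks that $\lambda$ be at least of order $K$. Thus the two directions change behavior at the same place.

## 3 Proof of Main Result from Tail Bounds

From now on $\epsilon\le1/12$ and $p\ge3$. We write $c=1/1200$ and $v^*=v(m,\epsilon,\delta,s)$. The first two lemmas below specialize Section 2 to the target parameters. The third follows from a Gaussian limit.

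**Lemma 3.1.** *Consider any sparse JL distribution with $L\ge30$. Suppose that $v\le cf_2$, and that either $v\le cf_1$ or $\lambda\le cK$. Then $\mathbb P[|R(x)|>\epsilon]<\delta$ for every unit vector $x$ with $\|x\|_\infty\le v$.*

**Lemma 3.2.** *Consider a homogeneous sparse JL distribution with $L\ge30$ and $m\le10^{-6}\epsilon^{-2}e^p$. Then $v^*\le4f_2$. If moreover $\lambda\ge24K$, then $v^*\le14f_1$.*

**Lemma 3.3.** *For a homogeneous sparse JL distribution with $m\le\epsilon^{-2}p/32$, we have $v^*=0$.*

*Proof of Theorem 1.3.* Consider the first regime. If $m\ge2\epsilon^{-2}e^p$, Chebyshev's inequality gives $v^*=1$, because

$$\mathbb ER^2=\frac2m\sum_{i\ne i'}x_i^2x_{i'}^2<\frac2m.$$

Otherwise $K\ge L\ge C\max(1,\lambda)$, so $\lambda\le cL\le cK$. The proof of Lemma 3.1 uses the hypothesis $v\le cf_2$ only through its consequence $\lambda v^2\le cL$. It therefore applies with $v=1$, and again $v^*=1$.

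In the two middle regimes we have $C\le L<C\max(1,\lambda)$. Hence $\lambda>1$ and $cf_2=c\sqrt{L/\lambda}<c\sqrt C<1$. Note also that $\ln(m/s)=K+\ln\lambda$.

In the second regime, $C\lambda\le K+\ln\lambda\le K+\lambda$, so $\lambda\le cK$. Lemmas 3.1 and 3.2 give

$$cf_2\le v^*\le4f_2.$$

In the third regime, $K\le K+\ln\lambda\le\lambda/24$. The same lemmas give

$$c\min(f_1,f_2)\le v^*\le14\min(f_1,f_2).$$

The fourth regime is Lemma 3.3. Homogeneity was used only for the upper bounds on $v^*$. ∎

# APPENDIX

Appendix A relates Theorem 1.3 to the original statement. Appendix B proves the row estimate, Appendix C proves the two estimates on $R(x)$, and Appendix D proves the lemmas of Section 3.

## A Discussion of Theoretical Results

Since $10^{-6}e^p\ge e^{p/2}$ for $p\ge28$, Theorem 1.3 contains the main theorem of [4], which assumes that $\epsilon$ and $\delta$ are small. As there, the boundaries of neighboring regimes have different constants, so some values of $m$ belong to no regime. The gap between $\epsilon^{-2}e^{\Theta(p)}$ and $2\epsilon^{-2}e^p$ in [4] is now only a constant factor.

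The theorem is unchanged if (1) is imposed on squared norms. Our guarantees are proved for the stronger requirement $|R|\le\epsilon$, and our counterexamples violate the weaker requirement (1).

## B Proof of Lemma 2.1

Expand $Z_r^k$ as a sum over words $(i_1,\dots,i_{2k})\in[n]^{2k}$ with $i_{2\ell-1}\ne i_{2\ell}$ for all $\ell$. A word survives averaging over the signs only if each of its letters occurs an even number of times. Its set $S$ of letters then has some size $j$ with $2\le j\le k$. By (2), it contributes $\theta^j\prod_\ell|x_{i_\ell}|$.

Fix $S$. Every such word can be formed by reserving two positions for each letter of $S$, and then filling the other $2k-2j$ positions with arbitrary letters of $S$. Hence these words contribute at most

$$\theta^j\binom{2k}{2j}\frac{(2j)!}{2^j}\Big(\prod_{i\in S}x_i^2\Big)\Big(\sum_{i\in S}|x_i|\Big)^{2k-2j}.$$

We now use three bounds:

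$$\Big(\sum_{i\in S}|x_i|\Big)^2\le\min(j^2v^2,j),\qquad\sum_{|S|=j}\prod_{i\in S}x_i^2\le\frac1{j!},\qquad\frac{(2j)!}{2^jj!}=1\cdot3\cdots(2j-1)\le j^j.$$

The first follows from $\|x\|_\infty\le v$ and Cauchy-Schwarz, the second from expanding $\|x\|_2^{2j}=1$, and the third from AM-GM. Therefore

$$\mathbb EZ_r^k\le\sum_{j=2}^k\binom{2k}{2j}(j\theta)^j\min(j^2v^2,j)^{k-j}.$$

The binomial coefficients sum to at most $4^k$. ∎

## C Combining rows to bound $R(x)$

### C.1 Proof of Lemma 2.2

For integers $k_1,\dots,k_m\ge0$, expand $\prod_rZ_r^{k_r}$. A monomial survives averaging over the signs exactly when each $\sigma_{r,i}$ has an even exponent, and its coefficient is then nonnegative. Applying (2) to each monomial gives $0\le\mathbb E\prod_rZ_r^{k_r}\le\prod_r\mathbb EZ_r^{k_r}$. The $Z_r$ all have the same law, so

$$\frac{\mathbb E(\tau sR)^q}{q!}=\sum_{k_1+\dots+k_m=q}\mathbb E\prod_{r=1}^m\frac{(\tau Z_r)^{k_r}}{k_r!}\le\Big(\sum_{k=0}^q\frac{\tau^k\,\mathbb EZ_1^k}{k!}\Big)^m.$$

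The lemma follows from $\mathbb EZ_1=0$ and $1+y\le e^y$. ∎

### C.2 Proof of Lemma 2.3

Let $g=\lfloor tj/(3\epsilon s)\rfloor\ge1$ and $n=2jg$, and let every coordinate of $x$ be $1/\sqrt n$. Since $g\ge tj/(6\epsilon s)$, we have $\|x\|_\infty^2\le3\epsilon s/(tj^2)$. Put $\alpha=g\theta$. The hypotheses give

$$\frac{tj}{6\epsilon m}\le\alpha\le\frac{tj}{3\epsilon m}\le1,\qquad m\alpha\ge2t,\qquad m\alpha^2\le\frac{tj}9.\tag{3}$$

Split the columns into $2j$ groups of size $g$. Let $B_\ell$ be the set of rows in which group $\ell$ has a nonzero entry. These sets are independent and identically distributed. Put $I=B_1\cap\dots\cap B_{2j}$.

**Finding the rows.** We apply the second moment method to $Y=\binom{|I|}t$. First,

$$\mathbb E|B_1|=m\big(1-(1-\theta)^g\big)\ge m(1-e^{-\alpha})\ge m\alpha/2\ge t.$$

The function $y\mapsto\binom yt$, taken to be zero for $y\le t-1$, is convex, and it is at least $(y/t)^t$ for $y\ge t$. By Jensen's inequality, the average of $\mathbb P[T\subseteq B_1]$ over all $t$-subsets $T\subseteq[m]$ is

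$$\mathbb E\binom{|B_1|}t\Big/\binom mt\ \ge\ \Big(\frac{m\alpha}{2t}\Big)^t\Big/\Big(\frac{em}t\Big)^t=\Big(\frac\alpha{2e}\Big)^t.$$

A second use of Jensen's inequality gives

$$\mathbb EY=\sum_{|T|=t}\mathbb P[T\subseteq B_1]^{2j}\ge\binom mt\Big(\frac\alpha{2e}\Big)^{2tj}.$$

In the other direction, $\mathbb P[T\subseteq B_1]\le\alpha^{|T|}$ for every $T\subseteq[m]$. This follows from (2) and a union bound over the $g^{|T|}$ ways to assign a column of the group to each row of $T$. Also $Y^2\le\binom{|I|}t2^{|I|}$, which is $2^t$ times the number of pairs $(T,T')$ of disjoint subsets of $I$ with $|T|=t$. Hence

$$\mathbb EY^2\le2^t\binom mt\alpha^{2tj}(1+\alpha^{2j})^m\le\binom mt(2\alpha)^{2tj},$$

where we used $(1+\alpha^{2j})^m\le e^{tj/9}$, from (3). By Cauchy-Schwarz,

$$\mathbb P[|I|\ge t]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\binom mt\Big(\frac\alpha{8e^2}\Big)^{2tj}.\tag{4}$$

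**Choosing the signs.** Fix any $\eta$ with $|I|\ge t$, and select $t$ rows of $I$. Each has at least $2j$ nonzero entries. In each selected row, color $j$ of these entries red and $j$ others blue. Fix the signs of all uncolored entries arbitrarily.

If every red entry gets the sign $a$ and every blue entry gets the sign $b$, the error takes the form

$$R_{a,b}=\beta_0+\beta_1a+\beta_2b+\beta_3ab.$$

Only red-blue pairs within a row contribute to $\beta_3$, so

$$\beta_3=\frac{2tj^2}{sn}=\frac{tj}{sg}\ge3\epsilon.$$

Since $\beta_3=\frac14\sum_{a,b=\pm1}ab\,R_{a,b}$, one of the four choices has $|R_{a,b}|\ge3\epsilon$. The colored signs agree with that choice with probability $2^{-2tj}$.

Multiplying by (4) gives $\mathbb P[|R|\ge3\epsilon]\ge\binom mt(\alpha/(16e^2))^{2tj}$. The lemma follows from the lower bound on $\alpha$ in (3), since $96e^2<1000$. ∎

## D Proofs of Lemma 3.1, Lemma 3.2, and Lemma 3.3

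### D.1 Proof of Lemma 3.1

We have $f_2=\sqrt{L/\lambda}$ and $f_1=K/\sqrt{\lambda p}$. We use only the following consequences of the hypotheses:

$$K\ge L\ge30,\qquad\lambda v^2\le cL,\qquad\min\big(\lambda,\,v\sqrt{\lambda p}\big)\le cK.$$

Let $q\in[p,p+2]$ be an even integer. Since $p\ge3$, we have $q\le2p$ and $q!\le((q+1)/2)^q\le p^q$. Put $\Lambda=e^5\lambda$. As $e^5c\le1/8$,

$$4\Lambda v^2\le L/2,\qquad\min\big(\Lambda,\,v\sqrt{\Lambda q}\big)\le K/8.\tag{5}$$

We claim that

$$\frac{(10\lambda)^k\,\mathbb EZ_1^k}{k!}\le e^{L-2K}=\frac pm\qquad\text{for }2\le k\le q.\tag{6}$$

Apply Lemma 2.1, together with $k!\ge(k/e)^k$, $40e\le e^5$, and $\Lambda\theta=e^{5-K}$. The left side of (6) is then at most

$$\max_{2\le j\le k}e^{(5-K)j}\,w_j^{\,k-j},\qquad\text{where }w_j=\frac\Lambda k\min(j^2v^2,j).$$

Every $w\ge0$ satisfies $w\le e^w$ and $w\le e^{\sqrt w}$. Therefore

$$w_j^{\,k-j}\le\exp\big(k\min(w_j,\sqrt{w_j})\big)\le\exp\Big(\min\big(j^2\Lambda v^2,\ j\Lambda,\ jv\sqrt{\Lambda q}\big)\Big).$$

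By (5), the term $j=2$ is at most $e^{10-2K+L/2}\le e^{L-2K}$. Each term with $j\ge3$ is at most $e^{(5-K+K/8)j}\le e^{-2Kj/3}\le e^{-2K}$. This proves (6).

Now take $\tau=5\lambda$ in Lemma 2.2. By (6), the exponent there is at most $p\sum_{k\ge2}2^{-k}=p/2$. Since $\tau s\epsilon=5p$, Markov's inequality gives

$$\mathbb P[|R|>\epsilon]\le\frac{q!\,e^{p/2}}{(5p)^q}\le5^{-p}e^{p/2}<e^{-p}.\qquad∎$$

### D.2 Proof of Lemma 3.2

Let $P(t,j)$ denote the lower bound on the probability in Lemma 2.3. Whenever that lemma applies and $P(t,j)\ge\delta$, we obtain $(v^*)^2\le3\epsilon s/(tj^2)$. Both choices below satisfy $tj\le p\le\epsilon^2m$. We will use two facts: $P(1,1)=1/(10^6\epsilon^2m)\ge\delta$, and $e^y\ge4\cdot10^6y$ for $y\ge30$.

**Many collisions.** Take $j=1$ and $t=\max(1,\lfloor p/(2L)\rfloor)\ge p/(4L)$, so that $3\epsilon s/t\le12f_2^2$. If $t<3\epsilon s$, then $4f_2>1$ and there is nothing to prove. Otherwise Lemma 2.3 applies. Either $t=1$, which is covered above, or $t\le p/(2L)$, in which case $\binom mt\ge(m/t)^t$ gives

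$$P(t,1)\ge\Big(\frac t{10^6\epsilon^2m}\Big)^t\ge\Big(\frac{e^{-L}}{4\cdot10^6L}\Big)^t\ge e^{-2Lt}\ge\delta.$$

Thus $v^*\le\sqrt{12}\,f_2\le4f_2$.

**One heavy row.** Take $t=1$ and $j=\max(1,\lfloor p/(4K)\rfloor)\ge p/(8K)$, so that $3\epsilon s/j^2\le192f_1^2$. The assumption $\lambda\ge24K$ gives $j\ge3\epsilon s$, so Lemma 2.3 applies. Either $j=1$, which is covered above, or $j\le p/(4K)$, in which case

$$P(1,j)\ge\Big(\frac j{1000\,\epsilon m}\Big)^{2j}\ge\Big(\frac{e^{-K}}{8000K}\Big)^{2j}\ge e^{-4Kj}\ge\delta.$$

Thus $v^*\le\sqrt{192}\,f_1\le14f_1$. ∎

### D.3 Proof of Lemma 3.3

We use a standard change of measure. Suppose that $v^*>0$. Then (1) holds for $x=(1,\dots,1)/\sqrt n$ for all large $n$. The columns of $A$ are i.i.d. and centered, with covariance $I_m/m$. By the central limit theorem, the law of $Ax$ converges weakly to $\mu=N(0,I_m/m)$. The shell $U=\{y:1-\epsilon\le\|y\|_2\le1+\epsilon\}$ is closed, so $\mu(U)\ge1-\delta$.

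Let $\kappa=\sqrt{1-4\epsilon}\le1-2\epsilon$ and $\nu=N(0,\kappa^2I_m/m)$. Then $\nu(\kappa U)=\mu(U)\ge1-\delta$. Since $\kappa(1+\epsilon)<1-\epsilon$, the shell $\kappa U$ is disjoint from $U$, and so $\mu(\kappa U)\le\delta$. A Gaussian integral in each coordinate gives

$$\int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu=\big(\kappa^2(2-\kappa^2)\big)^{-m/2}=(1-16\epsilon^2)^{-m/2}\le e^{16\epsilon^2m}\le\delta^{-1/2}.$$

By Cauchy-Schwarz,

$$(1-\delta)^2\le\nu(\kappa U)^2\le\mu(\kappa U)\,\delta^{-1/2}\le\delta^{1/2}.$$

This is false for $\delta\le e^{-3}$, so $v^*=0$. ∎
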